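\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cube}{\{-1,1\}^d}
\newcommand{\id}{\operatorname{id}}

\begin{document}

\title{Winning Strategies, Convex Sets and Tropical Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The winning positional strategies of a parity game or mean payoff game form a lopsided set, as Maat recently showed by means of hypercubelike polyhedra. We ask which lopsided sets arise in this way, and we answer this question up to projection. Four classes of subsets of the hypercube turn out to coincide: projections of the winning strategies of mean payoff games, the same for stochastic mean payoff games, projections of the vertex sets of hypercubelike polyhedra, and the sets of orthants met by signed tropical polytopes. It follows that each of these sets consists of the orthants met by an ordinary convex polytope, a property strictly stronger than lopsidedness. We also prove two separations. An arrangement of nine lines gives a convex example that comes from none of these games, and there is a mean payoff game whose winning strategies cannot be reproduced by a parity game of any size.
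\end{abstract}

\section{Introduction}

Convex sets and games on graphs both give rise to sets of sign vectors. For a convex set in $\R^d$, one records which of the $2^d$ orthants it meets. For a game in which a player has $d$ binary choices, one records which of the $2^d$ positional strategies are winning.

Sets of the first kind are called \emph{realizable}. Lawrence \cite{Law83} introduced lopsidedness as a combinatorial condition that they all satisfy, and showed that it does not imply realizability. Maat \cite{Maa25} found that sets of the second kind are lopsided as well, for parity games, mean payoff games (MPGs) and several related models. His proof goes through the linear program on which the simplex algorithm performs strategy improvement. Its feasible region is a \emph{hypercubelike} polyhedron, whose vertices correspond to the winning strategies.

This suggests a converse question. Which lopsided sets come from games, and does the answer depend on the type of game? A priori, hypercubelike polyhedra could give many more sets than games do, and neither source need have anything to do with Lawrence's convex sets.

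We study this question up to projection. That is, the player may have additional \emph{hidden} choices, and a sign vector counts as winning if it extends to a winning strategy. We call the resulting set the \emph{trace} of the game. Projections preserve both lopsidedness and realizability. They also model reductions between games that keep the original choices but add auxiliary nodes.

\paragraph{Contributions.} Our main result, Theorem~\ref{thm:main}, says that the traces of MPGs are exactly the sets of orthants met by signed tropical polytopes. The same class is obtained from stochastic MPGs, and from projections of the vertex sets of hypercubelike polyhedra. So up to projection, Maat's passage from games to polyhedra can be reversed: every hypercubelike polyhedron comes from a deterministic game.

Secondly, all these sets are realizable (Corollary~\ref{cor:convex}). This strengthens the lopsidedness theorem of \cite{Maa25} and extends it to two-player stochastic games. It also shows that hypercube-realizability, as defined there, implies realizability in Lawrence's sense.

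Lastly, we show that the class differs from its two natural neighbors. An explicit arrangement of nine lines gives a realizable set that is not a trace (Theorem~\ref{thm:nine}), and the strategy set of some MPG is not the trace of any parity game (Theorem~\ref{thm:parity}). Neither statement restricts the size of the game. Together with Lawrence's results, this gives
\[
\text{parity traces}\ \subsetneq\ \text{MPG traces}\ \subsetneq\ \text{realizable sets}\ \subsetneq\ \text{lopsided sets}.
\]

\paragraph{Related work.} Chepoi and Maat \cite{CM26} extended the results of \cite{Maa25} to nodes of larger outdegree, using ample sets in Cartesian products. The discussion section of \cite{Maa25} reports that hypercube-realizable sets and realizable sets are different classes. We are not aware of an earlier containment between the two, or of a separation that survives projection.

We use the signed tropical convexity of Loho and V\'egh \cite{LV20}. Lemma~\ref{lem:sep} is a form of their Farkas lemma, and Corollary~\ref{cor:convex} uses a lift of the kind they consider. Replacing weights by powers of a large number also underlies \cite{Sch09,Maa25}. The correspondence between MPGs and tropical polyhedra is due to Akian, Gaubert and Guterman \cite{AGG12}, and our game $\G(X)$ is a signed variant of their construction. The tropical convexity of potentials in stochastic games is used in \cite{AGS18,BM18}. These works are concerned with which potentials are feasible, whereas we are concerned with which strategies win. Lemma~\ref{lem:leontief} adapts ideas from the theory of Leontief systems and hidden Minkowski matrices \cite{Vei68,PC85}.

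The closest predecessor of Theorem~\ref{thm:parity} is due to Loho, Maat and Skomra \cite[Thm.~2.7]{LMS25}. They give a weighted graph whose cycle signs cannot be produced by priorities on the \emph{same} graph. We allow an arbitrary new graph and only ask that it has the same trace. The cancellation step in Theorem~\ref{thm:nine} is similar in spirit to their opposing pairs of cycles.

\section{Preliminaries}

\paragraph{Realizable sets} are defined through the closed orthants $O_\sigma=\{x\in\R^d:\sigma_ix_i\ge0\text{ for all }i\}$, where $\sigma\in\cube$ and $d\geq 1$. For $K\subseteq\R^d$, let $C(K)=\{\sigma:K\cap O_\sigma\ne\emptyset\}$. A set $C\subseteq\cube$ is \emph{realizable} if $C=C(K)$ for some convex $K$. Every realizable set is lopsided, and some lopsided sets are not realizable \cite{Law83}. We need nothing else about lopsidedness. A \emph{projection} of $C$ is obtained by deleting some coordinates from all its elements.

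\paragraph{Stochastic mean payoff games} are played on a finite directed graph $(V,E)$ with edge weights $w:E\to\R$, in which every node has an outgoing edge. Each node belongs to the Maximizer, the Minimizer or the Randomizer. A token moves along the edges, and the owner of the current node selects the next edge. At a Randomizer node $x$, the edge $(x,y)$ is taken with a fixed probability $p(x,y)$. An \emph{MPG} is such a game without Randomizer nodes.

By a \emph{strategy} we mean a positional Maximizer strategy $s$, which selects one outgoing edge at each Maximizer node. Deleting the other Maximizer edges gives a graph $G_s$. The strategy is \emph{winning} if, from every start node and against every (possibly randomized) play of the Minimizer, the limit superior of the expected average weight is nonnegative. A \emph{potential} for $s$ is a vector $v\in\R^V$ with
\begin{equation}\label{eq:pot}
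\begin{aligned}
v_x&\le w(x,y)+v_y && \text{for edges $(x,y)$ of $G_s$ with $x$ not random},\\
v_x&\le \textstyle\sum_y p(x,y)\bigl(w(x,y)+v_y\bigr) && \text{for Randomizer nodes $x$}.
\end{aligned}
\end{equation}

It is standard that \emph{$s$ is winning if and only if it has a potential}. Indeed, given a potential, the expected weight of any fixed number of steps is at least $\min v-\max v$. If there is no potential, Farkas' lemma gives a nonnegative circulation of negative weight in $G_s$ that splits according to $p$ at the Randomizer nodes. Let the Minimizer choose edges in proportion to this circulation. The resulting Markov chain has a stationary distribution with negative expected weight per step, so $s$ loses from some node.

In an MPG, this means that $s$ is winning if and only if $G_s$ has no negative cycle. Prescribing the signs of all cycle weights gives a finite homogeneous rational system, so for MPGs we may always pass to integer weights.

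\paragraph{Parity games} have Maximizer and Minimizer nodes only, and their edges carry nonnegative integer priorities. A strategy $s$ is winning if the largest priority on every cycle of $G_s$ is even.

\paragraph{Traces} are defined in the same way for all these games. We designate $d$ Maximizer nodes as \emph{visible}. Each of them has at most two outgoing edges, with distinct labels from $\{-1,1\}$. The other Maximizer nodes are \emph{hidden}. For a strategy $s$, let $b(s)\in\cube$ list the labels that $s$ selects at the visible nodes. The \emph{trace} of the game $\G$ is
\[
b(\G)=\{b(s): s\text{ is a winning strategy}\}.
\]
If there are no hidden nodes, this is the strategy set studied in \cite{Maa25}.

\paragraph{Hypercubelike polyhedra} were defined in \cite{Maa25}. Such a polyhedron $P$ is either empty, or it is pointed, simple and $d$-dimensional, and its facets are divided into $d$ classes, each consisting of one facet or of two disjoint facets. Call the facets of class $i$ $F_{i,-1}$ and $F_{i,1}$, where a missing facet is the empty set. Every vertex lies on one facet of each class, so the vertices are described by
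\[
b(P)=\bigl\{\sigma\in\cube: F_{1,\sigma_1}\cap\dots\cap F_{d,\sigma_d}\ne\emptyset\bigr\}.
\]
Sets of this form are called \emph{hypercube-realizable}. We use the following result.

\begin{theorem}[{\cite[Section 4]{Maa25}}]\label{thm:maat}
If $\G$ is an MPG without hidden nodes, then $b(\G)$ is hypercube-realizable. The same holds for the winning strategies of a parity game, and for the admissible strategies of a sink parity game, longest shortest path problem or weak unichain Markov decision process, if all Maximizer nodes have outdegree at most two.
\end{theorem}

\paragraph{Signed tropical polytopes} are generated by \emph{signed points} $(\sigma,v)\in\cube\times\R^d$. One may think of such a point as the vector $(\sigma_it^{v_i})_i$ for a very large $t$. A \emph{combination} of signed points $(\sigma^1,v^1),\dots,(\sigma^k,v^k)$, with $k\geq 1$ and coefficients $\lambda_1,\dots,\lambda_k\in\R$, is any signed point $(\sigma,v)$ such that, for each $i$,
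\[
v_i=\max_r\,(\lambda_r+v^r_i)\quad\text{and}\quad \sigma_i=\sigma^r_i\text{ for some $r$ attaining this maximum}.
\]
We say that this $r$ \emph{supplies} coordinate $i$.

\begin{definition}
For a finite set $X$ of signed points, let $C(X)$ be the set of sign vectors of combinations of points of $X$. Sets of the form $C(X)$ are called \emph{tropically realizable}.
\end{definition}

In the language of \cite{LV20}, $C(X)$ is the set of closed orthants met by the signed tropical convex hull of $X$. Two facts follow directly from the definition. A combination of combinations of points of $X$ is again a combination of points of $X$. Also, deleting coordinates commutes with taking combinations, so projections of tropically realizable sets are tropically realizable.

\section{From strategies to tropical polytopes}

In this section we prove the main theorem. We prepare with four lemmas. The first two describe the sign vectors inside and outside of $C(X)$.

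\begin{lemma}\label{lem:member}
We have $\sigma\in C(X)$ if and only if there are a vector $v\in\R^d$ and points $(\sigma^1,v^1),\dots,(\sigma^d,v^d)\in X$, not necessarily distinct, such that
\[
\sigma^i_i=\sigma_i\quad\text{and}\quad v_i-v^i_i\le v_j-v^i_j\qquad\text{for all }i,j.
\]
\end{lemma}
\begin{proof}
If $(\sigma,v)$ is a combination, let $(\sigma^i,v^i)$ be the point that supplies coordinate $i$. Conversely, put $\lambda_i=v_i-v^i_i$. Then $\lambda_i+v^i_j\le v_j$ for all $j$, with equality for $j=i$. So $(\sigma,v)$ is a combination with these coefficients.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $\tau\notin C(X)$. Then there is $u\in\R^d$ such that, for every $(\sigma,v)\in X$, every index $i$ that maximizes $v_i-u_i$ has $\sigma_i\ne\tau_i$.
\end{lemma}
\begin{proof}
If for some $i$ no point of $X$ has sign $\tau_i$ in coordinate $i$, take $u_i$ very negative and the other entries zero. Otherwise, define a continuous map $f:\R^d\to\R^d$ by
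\[
f_i(u)=\max_{(\sigma,v)\in X,\ \sigma_i=\tau_i}\ \min_j\,(u_j+v_i-v_j).
\]
Let $R$ bound all the differences $|v_i-v_j|$ for points of $X$. Then $|f_i(u)-\min_ju_j|\le R$, so the map $u\mapsto f(u)-f_1(u)\one$ sends $[-2R,2R]^d$ into itself. By Brouwer's theorem, there are $u$ and $\mu\in\R$ with $f(u)=u+\mu\one$.

Taking $j=i$ in the minimum shows that $\mu\le0$. If $\mu=0$, then Lemma~\ref{lem:member}, applied with the vector $u$, gives $\tau\in C(X)$. Hence $\mu<0$. So whenever $(\sigma,v)\in X$ and $\sigma_i=\tau_i$, there is a $j$ with $u_j+v_i-v_j<u_i$. This says that $i$ does not maximize $v_i-u_i$.
\end{proof}

Next we show that winning strategies can be glued together along their potentials.

\begin{lemma}\label{lem:glue}
Let $s^1,\dots,s^k$ be strategies in a stochastic MPG $\G$, with potentials $v^1,\dots,v^k$. Form the signed points $(b(s^r),v^r)$, with $v^r$ restricted to the visible nodes. Then every combination of these points has its sign vector in $b(\G)$.
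\end{lemma}
\begin{proof}
Consider a combination with coefficients $\lambda_r$ and sign vector $\sigma$. Put $v_x=\max_r(\lambda_r+v^r_x)$ for \emph{all} nodes $x$, and choose an index $r(x)$ attaining the maximum. At a visible node, choose the index that supplies that coordinate. Let $s$ agree with $s^{r(x)}$ at each Maximizer node $x$, so that $b(s)=\sigma$.

Fix a node $x$ and let $r=r(x)$. The inequalities \eqref{eq:pot} at $x$ are the same for $s$ as for $s^r$, and they hold for the vector $v^r+\lambda_r\one$. Replacing this vector by $v$ keeps the left-hand sides and does not decrease the right-hand sides. Thus $v$ is a potential for $s$.
\end{proof}

The last lemma provides a substitute for potentials in an arbitrary hypercubelike polyhedron. We use the standard fact \cite{BP94} that three conditions on a nonnegative square matrix $M$ are equivalent: the spectral radius $\rho(M)$ is less than $1$; $I-M$ has a nonnegative inverse; and $My<y$ for some $y>0$.

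\begin{lemma}\label{lem:leontief}
Let $C\subseteq\cube$ be hypercube-realizable. Then there are nonnegative row vectors $m_{i,\epsilon}\in\R^d$, for $1\le i\le d$ and $\epsilon=\pm1$, such that
\[
C=\{\sigma:\rho(M_\sigma)<1\},
\]
where $M_\sigma$ is the matrix with rows $m_{1,\sigma_1},\dots,m_{d,\sigma_d}$.
\end{lemma}
\begin{proof}
If $C$ is empty, let every $M_\sigma$ be the identity. Otherwise, let $C=b(P)$ with $P\subseteq\R^d$. Let $q_{i,\epsilon}$ be an affine function that is nonnegative on $P$ and defines the facet $F_{i,-\epsilon}$. If that facet is missing, let $q_{i,\epsilon}$ be the constant $1$. Then $P$ is the set where all $q_{i,\epsilon}$ are nonnegative, and $\sigma\in C$ if and only if some point of $P$ has $q_{i,-\sigma_i}=0$ for all $i$. As $P$ is pointed, the affine map $q:\R^d\to\R^{2d}$ is injective.

The two facets of class $i$ are disjoint, so $q_{i,-1}+q_{i,1}$ is positive on $P$. Its minimum $\delta_i$ over $P$ is attained and hence positive. Linear programming duality gives identities of affine functions
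\begin{equation}\label{eq:leontief}
q_{i,-1}+q_{i,1}=\delta_i+\sum_{j,\epsilon}(m_{j,\epsilon})_i\,q_{j,\epsilon}\qquad(i=1,\dots,d)
\end{equation}
with nonnegative coefficients. These define the vectors $m_{j,\epsilon}$.

Let $\sigma\in C$, and let $z_i$ be the value of $q_{i,\sigma_i}$ at the corresponding vertex. Then \eqref{eq:leontief} reads $z=\delta+M_\sigma^Tz$. Since $z\ge0$ and $\delta>0$, we get $z>0$ and $M_\sigma^Tz<z$. Therefore $\rho(M_\sigma)<1$.

In particular, $I-M_\sigma^T$ is invertible for some $\sigma$. So \eqref{eq:leontief}, viewed as a linear system in $2d$ unknowns, has rank $d$. Its solution space is $d$-dimensional and contains $q(\R^d)$, so the two are equal. Now let $\sigma$ be any sign vector with $\rho(M_\sigma)<1$, and put $z=(I-M_\sigma^T)^{-1}\delta\ge0$. The values $q_{i,\sigma_i}=z_i$ and $q_{i,-\sigma_i}=0$ form a nonnegative solution of the system. They are thus attained at a point of $P$, and $\sigma\in C$.
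\end{proof}

We can now state the characterization.

\begin{theorem}\label{thm:main}
For $C\subseteq\cube$, the following are equivalent.
\begin{enumerate}
\item $C$ is the trace of an MPG.
\item $C$ is the trace of a stochastic MPG.
\item $C$ is a projection of a hypercube-realizable set.
\item $C$ is tropically realizable.
\item There are vectors $v^\sigma\in\R^d$ for $\sigma\in C$ and $u^\tau\in\R^d$ for $\tau\notin C$ such that, for all such $\sigma$ and $\tau$, every index $i$ that maximizes $v^\sigma_i-u^\tau_i$ has $\sigma_i\ne\tau_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 is a special case of item 2.

\emph{Item 2 implies item 4.} Choose a potential for each winning strategy, and let $X$ be the resulting set of signed points. Then $C\subseteq C(X)$, and Lemma~\ref{lem:glue} gives the reverse inclusion.

\emph{Item 3 implies item 4.} We may assume that $C$ itself is hypercube-realizable. Take the matrices of Lemma~\ref{lem:leontief}. For each $\sigma\in C$, choose $y^\sigma>0$ with $M_\sigma y^\sigma<y^\sigma$. Let $X$ consist of the points $(\sigma,-\log y^\sigma)$, with the logarithm taken entrywise.

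Consider a combination $(\sigma,-\log y)$ of the points with sign vectors $\sigma^1,\dots,\sigma^k$. Then $y$ is the entrywise minimum of the vectors $e^{-\lambda_r}y^{\sigma^r}$. If $r$ supplies coordinate $i$, then
\[
m_{i,\sigma_i}\,y\ \le\ e^{-\lambda_r}m_{i,\sigma^r_i}\,y^{\sigma^r}\ <\ e^{-\lambda_r}y^{\sigma^r}_i\ =\ y_i .
\]
So $M_\sigma y<y$ and $\sigma\in C$. This proves that $C=C(X)$.

\emph{Item 4 implies items 1 and 3.} Let $C=C(X)$. We construct an MPG $\G(X)$ with visible nodes $1,\dots,d$, hidden nodes $(i,\epsilon)$ for $\epsilon=\pm1$, and one Minimizer node for each point of $X$. It has the following edges:
\begin{itemize}
\item from $i$ to $(i,\epsilon)$, with label $\epsilon$ and weight $0$;
\item from $(i,\epsilon)$ back to $i$, with weight $-1$;
\item from $(i,\epsilon)$ to each $(\sigma,v)\in X$ with $\sigma_i=\epsilon$, with weight $v_i$;
\item from each $(\sigma,v)\in X$ to each visible node $j$, with weight $-v_j$.
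\end{itemize}
Let $s$ be a strategy with $b(s)=\sigma$. The nodes $(i,-\sigma_i)$ lie on no cycle of $G_s$. If $s$ moves from some $(i,\sigma_i)$ back to $i$, it creates a negative cycle. Otherwise, it moves from each $(i,\sigma_i)$ to a point $(\sigma^i,v^i)\in X$ with $\sigma^i_i=\sigma_i$.

In the latter case, the closed walks of $G_s$ correspond to the closed walks in the complete directed graph on $\{1,\dots,d\}$, with loops, in which the edge $(i,j)$ has weight $v^i_i-v^i_j$. This graph has no negative cycle if and only if some $v\in\R^d$ satisfies $v_i\le v^i_i-v^i_j+v_j$ for all $i,j$. By Lemma~\ref{lem:member}, the trace of $\G(X)$ is therefore $C(X)$, which gives item 1.

For item 3, give the hidden nodes of outdegree one to the Minimizer. Replace each hidden node of outdegree larger than two by a chain of binary nodes, joined by edges of weight zero. This does not change the trace. If we now declare all Maximizer nodes visible, Theorem~\ref{thm:maat} gives a hypercube-realizable set that projects onto $C$.

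\emph{Item 4 implies item 5.} Adding combinations to $X$ does not change $C(X)$. So we may assume that $X$ contains a point $(\sigma,v^\sigma)$ for each $\sigma\in C$. Lemma~\ref{lem:sep} provides the vectors $u^\tau$.

\emph{Item 5 implies item 4.} Let $X=\{(\sigma,v^\sigma):\sigma\in C\}$, and suppose that a combination $(\tau,v)$ has $\tau\notin C$. Let $i$ maximize $v_i-u^\tau_i$. Let $(\sigma,v^\sigma)$ be the point that supplies coordinate $i$, and let $\lambda$ be its coefficient. Then $v^\sigma+\lambda\one\le v$, with equality in coordinate $i$. So $i$ also maximizes $v^\sigma_i-u^\tau_i$, although $\sigma_i=\tau_i$. This contradiction shows that $C=C(X)$.
\end{proof}

Item 5 is symmetric between winning and losing, and it can be read as a statement about leading terms. This has two consequences.

\begin{corollary}\label{cor:convex}
If $C$ satisfies the conditions of Theorem~\ref{thm:main}, then so does $\cube\setminus C$, and $C=C(K)$ for a convex polytope $K$. In particular, every hypercube-realizable set is realizable, and so are the strategy sets of stochastic MPGs and of all the games in Theorem~\ref{thm:maat}.
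\end{corollary}
\begin{proof}
For the complement, use the vectors $-u^\tau$ in the role of the $v$'s and the vectors $-v^\sigma$ in the role of the $u$'s.

For $t>1$, let $K$ be the convex hull of the points $(\sigma_it^{v^\sigma_i})_i$ with $\sigma\in C$. Clearly $C\subseteq C(K)$. For $\tau\notin C$, the linear function $x\mapsto\sum_i\tau_it^{-u^\tau_i}x_i$ is nonnegative on $O_\tau$. At the point belonging to $\sigma$, it takes the value
\[
\sum_i\tau_i\sigma_i\,t^{\,v^\sigma_i-u^\tau_i}.
\]
By item 5, all terms with the largest exponent are negative. There are finitely many pairs $\sigma,\tau$, so for large $t$ all these values are negative. Then $K$ misses $O_\tau$ for every $\tau\notin C$.
\end{proof}

\subsection{Handling hidden nodes and start nodes}

Two of our conventions deserve a comment.
\begin{itemize}
\item \emph{Hidden nodes cannot be omitted from item 1.} Every downward closed $C\subseteq\cube$ is tropically realizable. To see this, put $v^\sigma_i=1$ if $\sigma_i=-1$, and $v^\sigma_i=0$ otherwise. The sign vector of a combination then lies below that of a point with the largest coefficient. This gives at least $2^{\binom{d}{\lfloor d/2\rfloor}}$ sets.

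In contrast, consider an MPG without hidden nodes and with a nonempty trace. For each Maximizer edge and each Maximizer node, record the least weight of a path that starts with the edge, ends at the node, and has only Minimizer nodes in between (or a very large number if there is no such path). The trace is determined by the signs of $2^{O(d\log d)}$ fixed linear forms in these at most $2d^2$ numbers. So only $2^{O(d^3\log d)}$ sets occur.

\item \emph{Fixing a start node gives no new sets.} Consider an MPG or a parity game in which strategies only have to win from a node $x_0$. Subdivide every edge by a hidden node, where the second half of the edge gets weight or priority $0$. Give the new node an extra edge to $x_0$, with a very negative weight or with a new largest odd priority.

A strategy that wins from $x_0$ becomes winning everywhere if it uses the extra edges exactly at the hidden nodes that it cannot reach from $x_0$. Conversely, a strategy that wins everywhere uses no extra edge reachable from $x_0$, since that edge would close a losing cycle. So the set defined with a start node is the trace of a game of the same type.
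\end{itemize}

\section{Three points and two separations}

We now turn to sets that are not traces. The difficulty is that a hypothetical game may be arbitrarily large. We get around this by looking at only three of its winning strategies, which already impose an additive structure on the trace.

\begin{definition}
Let $C\subseteq\cube$, and let $T$ be a triple of coordinates. We call $T$ \emph{positive} if no element of $C$ equals $-1$ on all of $T$. We call $T$ \emph{negative} if no element of $C$ equals $1$ on all of $T$.
\end{definition}

\begin{lemma}\label{lem:three}
Let $I_1,I_2,I_3$ be disjoint sets of coordinates. For $r=1,2,3$, let $(\sigma^r,v^r)$ be a signed point such that $\sigma^r$ equals $1$ on $I_r$ and $-1$ on the other two sets. Suppose that all combinations of these three points have their sign vector in $C$. For $T=(i_1,i_2,i_3)\in I_1\times I_2\times I_3$ and a permutation $\pi$ of $\{1,2,3\}$, put
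\[
g_\pi(T)=\sum_{r=1}^3\bigl(v^r_{i_r}-v^{\pi(r)}_{i_r}\bigr).
\]
\begin{enumerate}
\item If $T$ is positive, then $g_\pi(T)>0$ for every $\pi\ne\id$.
\item If $T$ is negative, then $g_\pi(T)<0$ for some $\pi\ne\id$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi$ be any permutation that maximizes $\sum_rv^{\pi(r)}_{i_r}$. By duality for the assignment problem, there are $\lambda_1,\lambda_2,\lambda_3$ such that, for each $r$, the maximum of $\lambda_k+v^k_{i_r}$ over $k$ is attained at $k=\pi(r)$.

If $\pi=\id$, this gives a combination whose sign vector equals $1$ on all of $T$. If $\pi\ne\id$, we combine only the points whose indices are moved by $\pi$, with the same coefficients. When $r$ is moved, we let $\pi(r)$ supply coordinate $i_r$, which then gets sign $-1$. When $r$ is fixed, every point in the combination has sign $-1$ in coordinate $i_r$. So the sign vector equals $-1$ on all of $T$.

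Thus, if $T$ is positive, the identity is the only maximizer. If $T$ is negative, the identity is not a maximizer.
\end{proof}

Note that $g_\pi(T)$ is a sum of three terms, each depending on one entry of $T$. If $\pi(r)=r$, then it does not depend on $i_r$ at all.

For the first separation, we define nine linear forms $\ell_{rk}$ on $\R^3$, with $r,k\in\{1,2,3\}$. Whenever $\{r,k,l\}=\{1,2,3\}$, let
\[
\ell_{rr}(y)=y_r-y_k-y_l,\qquad \ell_{rk}(y)=8y_r-4y_k-y_l .
\]
Write $S=y_1+y_2+y_3$. The forms define nine lines in the plane $S=1$. Let $K\subseteq\R^9$ be the image of this plane under the map $y\mapsto(\ell_{rk}(y))_{r,k}$.

\begin{theorem}\label{thm:nine}
The realizable set $C(K)\subseteq\{-1,1\}^9$ is not tropically realizable. Hence it is neither the trace of a stochastic MPG nor a projection of a hypercube-realizable set.
\end{theorem}
\begin{proof}
Let $I_r$ consist of the coordinates $(r,1),(r,2),(r,3)$. The image of the $r$-th unit vector is positive on $I_r$ and negative elsewhere. Suppose that $C(K)=C(X)$. Then there are combinations $(\sigma^r,v^r)$ of points of $X$ with these three sign vectors, and Lemma~\ref{lem:three} applies to them.

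Write $[k_1k_2k_3]$ for the triple $((1,k_1),(2,k_2),(3,k_3))$. Expanding the forms gives
\begin{align*}
15\ell_{11}+2\ell_{21}+2\ell_{31}&=-S,\\
15\ell_{12}+13\ell_{21}+8\ell_{31}&=36S,\\
39\ell_{11}+8\ell_{21}+6\ell_{32}&=S.
\end{align*}
So $[111]$ is negative, while $[211]$ and $[112]$ are positive. The construction is invariant under relabeling the indices $1,2,3$. We conclude:
\begin{itemize}
\item[(a)] Each triple $[kkk]$ is negative.
\item[(b)] If $l\notin\{k,r\}$, then replacing the $r$-th entry of $[kkk]$ by $l$ gives a positive triple.
\end{itemize}

By (a), for each $k$ there is a permutation $\pi_k\ne\id$ with $g_{\pi_k}([kkk])<0$. Suppose that $\pi_k$ fixes some $r$. Changing the $r$-th entry as in (b) does not change $g_{\pi_k}$, yet it produces a positive triple. This contradicts the lemma. So each $\pi_k$ is one of the two cycles of length three, and $\pi_k=\pi_l=\pi$ for some $k\ne l$.

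Let $r$ be the remaining index. Exchange the $r$-th entries of $[kkk]$ and $[lll]$ to obtain triples $T$ and $T'$. Both are positive by (b). Therefore
\[
0<g_\pi(T)+g_\pi(T')=g_\pi([kkk])+g_\pi([lll])<0,
\]
a contradiction.
\end{proof}

For the second separation, we show that parity games have potentials of a very restricted form. The construction combines the usual reduction to MPGs with a variant of progress measures \cite{Jur00}.

\begin{lemma}\label{lem:digits}
For every parity game there are weights on its edges such that the resulting MPG has the same winning strategies, and each winning strategy has a potential $v$ in which every $-v_x$ is a sum of distinct powers of $5$.
\end{lemma}
\begin{proof}
Number the nodes $1,\dots,n$, and let $L=n+1$. Give an edge of priority $q$ the weight $(-1)^q5^{qL}$. Since $5^L>n$, a cycle whose largest priority is odd has negative weight. So a strategy that wins the MPG also wins the parity game.

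Conversely, let $s$ win the parity game. Let $R_p(x)$ be the set of nodes reachable from $x$ in $G_s$ along edges of priority at most $p$, including $x$ itself. Define
\[
v_x=-\sum_{p}\ \sum_{z\in R_p(x)}5^{pL+z},
\]
where $p$ runs over the odd priorities of the game. The exponents in this sum are distinct.

Let $(x,y)$ be an edge of $G_s$ with priority $q$. The terms with $p<q$ have exponents below $qL$, so together they contribute more than $-5^{qL}$ to $v_y-v_x$. For $p\ge q$ we have $R_p(y)\subseteq R_p(x)$, so these terms contribute nonnegatively. If $q$ is even, it follows that $w(x,y)+v_y-v_x\ge0$.

If $q$ is odd, then $x\notin R_q(y)$, as otherwise $G_s$ would have a cycle with largest priority $q$. So the term with $p=q$ and $z=x$ contributes $5^{qL+x}\geq 2\cdot5^{qL}$, and again $w(x,y)+v_y-v_x\ge0$. Thus $v$ is a potential for $s$.
\end{proof}

In particular, every trace of a parity game is the trace of an MPG. Numbers of the form in Lemma~\ref{lem:digits} are far from containing long arithmetic progressions, and we now construct an MPG that forces an approximate progression.

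The game $\mathcal H_m$ has visible nodes $(r,a)$, with $r\in\{1,2,3\}$ taken modulo $3$ and $a\in\{-m,\dots,m\}$. It has six Minimizer nodes $P_r,Q_r$ and no hidden nodes. With $h(a)=6a-1$, its edges are:
\begin{itemize}
\item from $(r,a)$ to $P_{r+1}$, with label $-1$ and weight $-h(a)$;
\item from $(r,a)$ to $Q_{r-1}$, with label $1$ and weight $0$;
\item from $P_r$ to each $(r,a)$, with weight $0$;
\item from $Q_r$ to each $(r,a)$, with weight $h(a)$.
\end{itemize}

We need the Gallai--Witt theorem (see \cite{GRS90}) in the following form. There is an $N$ such that every coloring of $\{1,\dots,N\}^2$ with five colors has a monochromatic grid $\{(a_0+i\kappa,\,b_0+j\kappa):0\le i,j\le9\}$, where $\kappa$ is a positive integer.

\begin{theorem}\label{thm:parity}
For $m\geq 2N$, the set $b(\mathcal H_m)$ is not the trace of any parity game.
\end{theorem}
\begin{proof}
Let $I_r$ be the set of nodes $(r,a)$, and write $(a,b,c)$ for the triple of coordinates $((1,a),(2,b),(3,c))$.

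\emph{The trace.} Let $\sigma^r$ equal $1$ on $I_r$ and $-1$ elsewhere. Under this strategy, the nodes $P_{r+1}$, $Q_{r+1}$ and $Q_r$ have no incoming edges. So every cycle has the form
\[
(r,a')\to Q_{r-1}\to(r-1,a)\to P_r\to(r,a'),
\]
and its weight is $h(a)-h(a)=0$. Hence $\sigma^r\in b(\mathcal H_m)$.

A strategy that selects $-1$ on all of a triple $(a,b,c)$ has a cycle through $P_2,P_3,P_1$ of weight $3-6(a+b+c)$. A strategy that selects $1$ on all of it has a cycle through $Q_3,Q_2,Q_1$ of weight $6(a+b+c)-3$. So the triple is positive if $a+b+c\ge1$, and negative if $a+b+c\le0$.

\emph{An approximate progression.} Suppose that a parity game has the trace $b(\mathcal H_m)$. Choose winning strategies in it that extend $\sigma^1,\sigma^2,\sigma^3$, and take potentials $v^1,v^2,v^3$ for them as in Lemma~\ref{lem:digits}. By Lemma~\ref{lem:glue}, we can apply Lemma~\ref{lem:three} to the resulting signed points.

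Color each pair $(a,b)\in\{1,\dots,N\}^2$ by a permutation $\pi\ne\id$ with $g_\pi(a,b,-a-b)<0$. We obtain a grid of pairs $(a_i,b_j)=(a_0+i\kappa,b_0+j\kappa)$, for $0\le i,j\le 9$, that all have the same color $\pi$. Put
\[
A_i=v^1_{(1,a_i)}-v^{\pi(1)}_{(1,a_i)},\qquad B_j=v^2_{(2,b_j)}-v^{\pi(2)}_{(2,b_j)}.
\]
If $i'+j'>i+j$, then the triple $(a_{i'},b_{j'},-a_i-b_j)$ is positive, so $g_\pi$ is positive on it. On the triple $(a_i,b_j,-a_i-b_j)$, the value of $g_\pi$ is negative. The two triples have the same third entry, so
\[
A_{i'}+B_{j'}>A_i+B_j\qquad\text{whenever } i'+j'>i+j .
\]
With $\delta=B_2-B_0$, this gives, for all indices in range,
\begin{equation}\label{eq:ap}
0<A_{i+1}-A_i<\delta\qquad\text{and}\qquad A_{i+3}-A_i>\delta .
\end{equation}

\emph{The digits.} By Lemma~\ref{lem:digits}, each $A_i$ is a finite sum $\sum_{k\geq 0}\epsilon_k(i)5^k$ with digits $\epsilon_k(i)\in\{-1,0,1\}$. The numbers $A_0,\dots,A_9$ are distinct, so there is a largest position $k$ at which their digits are not all equal. The lower positions contribute less than $5^k/2$ in absolute value to any difference. Thus
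\[
\bigl|A_{i'}-A_i-(\epsilon_k(i')-\epsilon_k(i))5^k\bigr|<5^k/2\qquad\text{for all }i,i'.
\]
Since $A_i$ increases with $i$, the digit $\epsilon_k(i)$ is nondecreasing in $i$. It increases at least once, so $\delta>5^k/2$ by the first part of \eqref{eq:ap}. On the other hand, it takes at most three values on ten indices, so it is constant on four consecutive indices. The second part of \eqref{eq:ap} then gives $\delta<5^k/2$, a contradiction.
\end{proof}

\section{Discussion and future work}

We showed that mean payoff games, stochastic mean payoff games and hypercubelike polyhedra generate the same subsets of the hypercube once projections are allowed. These subsets are the orthant patterns of signed tropical polytopes. They form a proper subclass of the realizable sets, and parity games do not generate all of them.

These are statements about expressive power, and they have no direct bearing on running times. The game $\G(X)$ may be exponentially larger than the game or polyhedron that it reproduces. In the other direction, Theorem~\ref{thm:parity} only excludes reductions that preserve the winning strategies, and a general reduction need not do so.

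We have not characterized the strategy sets of games without hidden nodes. For MPGs they form a smaller class, by the counting argument above. That argument does not apply to stochastic games, and we do not know whether every tropically realizable set is the strategy set of a stochastic MPG with no hidden nodes.

Finally, we do not know whether nine is the smallest dimension in which Theorem~\ref{thm:nine} has an analogue. The game in Theorem~\ref{thm:parity} is very large because of the Gallai--Witt theorem. An intrinsic description of the traces of parity games could lead to a much smaller example.

\end{document}
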